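\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\name}{\textsc{psg\_leco}}

\title{Limits of Step-Size Adaptation in a Projected Stochastic Gradient Method for Finite-Sum Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest long-run average of the squared optimality measure that a step-size rule can achieve is studied for the projected stochastic gradient method of Krklec Jerinki\'c, Morini and Yousefi, with smooth components and a fixed mini-batch partition. The rule may know the problem, but it selects each step-size in an interval $[a,b]$, with $b$ small, before the mini-batch is drawn. For possibly nonconvex problems that satisfy a nondegeneracy condition, and whose projected gradient noise has rank at least three at the stationary points, the average is at least of order $a(1+b^2/a)^{-1/3}$. For every problem that is strongly convex on the feasible set, a rule that knows the solution achieves order $a(1+b^2/a)^{-\gamma}$, with a problem-dependent $\gamma>0$. When both results apply, adaptation gains an unbounded factor over the constant step-size $a$ exactly when $b^2/a\to\infty$, a regime excluded by the known convergence theorem. Quadratic examples show that neither the exponent $1/3$ nor the rank condition can be improved.
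\end{abstract}

\section{Introduction}\label{Sec.intro}

This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in S} f(x)=\frac1N\sum_{j=1}^N f_j(x),\qquad S=\{x\in\R^n\mid Ax=\hat b\},
\end{equation}
with smooth components $f_j$ and a matrix $A\in\R^{m\times n}$ of rank $m<n$. Stationarity is measured by $d(x)=\pi_S(x-\nabla f(x))-x$, where $\pi_S$ is the orthogonal projection onto $S$.

Krklec Jerinki\'c, Morini and Yousefi \cite{KMY} proposed the method \name\ for \eqref{problem}. It takes a mini-batch gradient step and then projects, possibly inexactly. In its non-diminishing version, the step-size is a constant $\alpha$ times a scalar that is computed from the past in any way and clipped to $[\delta_\ell,\delta_u]$. We set
\[
a=\alpha\delta_\ell,\qquad b=\alpha\delta_u,\qquad \theta=\frac{b^2}{a}=\frac{\alpha\delta_u^2}{\delta_\ell},
\]
and call the long-run average of $\E\|d(x_k)\|^2$ the \emph{noise floor}. According to \cite[Theorem~3]{KMY}, the noise floor is at most $4L\nu\theta$ provided that
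\begin{equation}\label{restriction}
\theta\le \frac1{2L},
\end{equation}
where $L$ is the Lipschitz constant of $\nabla f$ and $\nu$ bounds the variance of the sampled gradient. This guarantee is the same for all step-size rules, and the constant step-size $a$ gives a floor $O(a)$. We ask how much further the floor can be lowered by choosing the rule well.

Let $\Phi(a,b)$ be the smallest floor on a given problem, with a fixed partition into mini-batches. We allow every rule, including those that know the solution. Let $\rho$ be the smallest rank of the covariance of the projected mini-batch gradient at a stationary point. For small $b$, and with problem-dependent constants $c,C>0$, we prove the following.

\begin{itemize}
\item Under a nondegeneracy condition that does not require convexity (Assumption~\ref{A2}),
\[
\Phi(a,b)\ge c\,a\,(a/b)^{1/3}\ \ \text{if }\rho\ge1,\qquad
\Phi(a,b)\ge c\,a\,(1+\theta)^{-1/3}\ \ \text{if }\rho\ge3
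\]
(Theorem~\ref{th.lower}). Hence, if $\rho\ge3$ and \eqref{restriction} holds, no rule improves on the constant step-size by more than a constant factor. For strongly convex problems with a Hessian at the solution, Theorem~\ref{th.constant} bounds the improvement explicitly as $\theta\to0$.

\item If $f$ is strongly convex on $S$, then $\Phi(a,b)\le C a(1+\theta)^{-\gamma}$ for some $\gamma>0$ (Theorem~\ref{th.upper}). For such problems with $\rho\ge3$, we therefore have $\Phi/a\to0$ if and only if $\theta\to\infty$. The gain relies on the noise of a finite sum taking finitely many values. It disappears in a Gaussian model (Remark~\ref{rem.gauss}).

\item For every $n-m\ge3$ and every $\gamma<1/3$, some quadratic problem with $\rho=n-m$ achieves the exponent $\gamma$ (Theorem~\ref{th.sharp}). The bound for $\rho\ge1$ is attained by an example of rank one, and the bound for $\rho\ge3$ fails for an example of rank two (Theorem~\ref{th.lowrank}).
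\end{itemize}

Thus the quantity restricted in \eqref{restriction} also decides whether adaptation can change the order of the floor. The rules behind our upper bounds use the solution. They mark the limits of the method and are not proposed for practical use.

\textbf{Outline of the paper.} The method and the quantity $\Phi$ are defined in \S\ref{Sec.method}, and the general bounds are proved in \S\ref{Sec.analysis}. Earlier work is discussed in \S\ref{Sec.related}. The examples are constructed in \S\ref{Sec.examples}, and \S\ref{Sec.con} closes the paper.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and its induced norms. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the problem and the partition, never on $a$, $b$ or the rule. ``For $b$ small'' means for $0<a\le b\le b_0$, where $b_0\le1/4$ is such a constant. Note that then $b\le\theta\le1/a$.

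\section{Description of the method}\label{Sec.method}

We fix a partition $\{\mathcal N^i\}_{i=1}^r$ of $\{1,\dots,N\}$, as in the experiments of \cite{KMY}, and let
\[
g^{(i)}(x)=\frac rN\sum_{j\in\mathcal N^i}\nabla f_j(x),\qquad i=1,\dots,r.
\]
Algorithm~\ref{alg1} restates \name\ with constant $\alpha$, writing $e_k=\|Ax_k-\hat b\|$. We only ask the tolerances $\mu_k$ to be summable, which covers the R-linearly convergent tolerances of \cite{KMY}.

\begin{algorithm}[ht]
\caption{\name\ with step-sizes in $[a,b]$}\label{alg1}
\begin{algorithmic}[1]
\State Given $x_0\in\R^n$, $0<a\le b$, $\eta\in[0,1)$ and a summable nonnegative sequence $\{\mu_k\}$.
\For{$k=0,1,\dots$}
\State Select $\Delta_k\in[a,b]$.
\State Draw $i_k$ uniformly from $\{1,\dots,r\}$ and form $y_k=x_k-\Delta_k g^{(i_k)}(x_k)$.
\State Form $x_{k+1}=y_k-A^T\widetilde\lambda_k$, with $\widetilde\lambda_k$ such that $e_{k+1}\le\eta e_k+\mu_k$.
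\EndFor
\end{algorithmic}
\end{algorithm}

The only restriction on Step 3 is that the rule cannot see the next mini-batch. Formally, there is a filtration $\{\F_k\}$ such that $x_k$ and $\Delta_k$ are $\F_k$-measurable, while $i_k$ is $\F_{k+1}$-measurable and uniform given $\F_k$. This includes the retarded Barzilai--Borwein rule used in \cite{KMY}. We define
\[
\Phi(a,b)=\inf\ \liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E\|d(x_k)\|^2,
\]
where the infimum is over initial points, rules, tolerances and admissible projections. We say that a rule \emph{attains} $\lambda$ if, with exact projections and any $x_0\in S$, the upper limit of these averages is at most $\lambda$. In that case $\Phi(a,b)\le\lambda$.

It is convenient to work in the null space of $A$. Let $p=n-m$, let the columns of $Z\in\R^{n\times p}$ be an orthonormal basis of this space, and put $D=A^T(AA^T)^{-1}$. For $u\in\R^p$ define
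\[
F(u)=f(D\hat b+Zu),\qquad G_i(u)=Z^Tg^{(i)}(D\hat b+Zu),
\]
so that $\frac1r\sum_iG_i=\nabla F$. For a function $V$ on $\R^p$, the mean increment in one exact step is
\[
\LL_\Delta V(u)=\frac1r\sum_{i=1}^rV\big(u-\Delta G_i(u)\big)-V(u).
\]

\section{Theoretical Analysis}\label{Sec.analysis}

The lower bounds rest on two assumptions.

\begin{assumption}\label{A1}
The gradients $\nabla f_1,\dots,\nabla f_N$ are Lipschitz continuous on $\R^n$.
\end{assumption}

\begin{assumption}\label{A2}
The set $\C$ of zeros of $\nabla F$ is finite and nonempty, and
$\|\nabla F(u)\|\ge c\min\{1,\operatorname{dist}(u,\C)\}$ for all $u\in\R^p$.
\end{assumption}

Assumption~\ref{A2} permits saddle points and several local minimizers. At $u^*\in\C$ we write
\[
\zeta_i=G_i(u^*),\qquad \Sigma=\frac1r\sum_{i=1}^r\zeta_i\zeta_i^T .
\]
The vectors $\zeta_i$ sum to zero, and $\rho$ is the minimum of $\operatorname{rank}\Sigma$ over $\C$.

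We first reduce a lower bound for all rules to a one-step inequality near each stationary point.

\begin{lemma}\label{lem.lower}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let $R_0\in(0,1]$ be such that the closed balls of radius $3R_0$ centered at the points of $\C$ are disjoint. There is $c_0>0$, depending also on $R_0$, with the following property. Suppose that for each $u^*\in\C$ a smooth function $V_*$ satisfies $|V_*|+\|\nabla V_*\|\le\Lambda$ on $\{\|u-u^*\|\le3R_0\}$ and
\begin{equation}\label{subsol}
\|\nabla F(u)\|^2+\LL_\Delta V_*(u)\ge\lambda\qquad\text{for }\|u-u^*\|\le R_0,\quad \Delta\in[a,b].
\end{equation}
If $\max\{b,b\Lambda,\lambda\}\le c_0$, then $\Phi(a,b)\ge\lambda$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $R_0$. Multiply each $V_*$ by a fixed smooth cutoff that equals one within distance $2R_0$ of $u^*$ and vanishes beyond $3R_0$. The sum $V$ of these products is bounded, is $C\Lambda$-Lipschitz, and vanishes outside a fixed ball. Since $\|\Delta G_i(u)\|\le Cb(1+\|u\|)$, for small $b$ we have $\LL_\Delta V=0$ outside a larger fixed ball. Hence $|\LL_\Delta V|\le Cb\Lambda$ everywhere.

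If $\operatorname{dist}(u,\C)\le R_0$, the step does not reach the region where the cutoff acts, so $V$ satisfies \eqref{subsol} at $u$. Otherwise $\|\nabla F(u)\|^2+\LL_\Delta V(u)\ge cR_0^2-Cb\Lambda\ge\lambda$, provided $c_0$ is small. Thus $V$ satisfies \eqref{subsol} on all of $\R^p$.

Let $u_k=Z^Tx_k$. We have $x_k=D\hat b+Zu_k+D(Ax_k-\hat b)$, $Z^TA^T=0$, and $d(x)=-ZZ^T\nabla f(x)-D(Ax-\hat b)$. Therefore
\[
\|u_{k+1}-u_k+\Delta_kG_{i_k}(u_k)\|\le Ce_k,\qquad \|\nabla F(u_k)\|\le\|d(x_k)\|+Ce_k .
\]
Step 5 gives $\sum_ke_k\le(e_0+\sum_k\mu_k)/(1-\eta)$ on every sample path. By the first inequality, summing the expected increments of $V(u_k)$ yields $\sum_{k<K}\E\|\nabla F(u_k)\|^2\ge K\lambda-O(1)$ as $K\to\infty$. By the second one and Minkowski's inequality,
\[
\Big(\sum_{k<K}\E\|d(x_k)\|^2\Big)^{1/2}\ge\Big(\sum_{k<K}\E\|\nabla F(u_k)\|^2\Big)^{1/2}-O(1).
\]
Division by $\sqrt K$ proves the claim.
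\end{proof}

The functions $V_*$ are obtained from a random walk without drift. Set
\[
\lambda_1=a(a/b)^{1/3},\qquad \lambda_3=a(1+\theta)^{-1/3}.
\]

\begin{lemma}\label{lem.test}
Let $s\in\{1,3\}$, and let $\xi\in\R^s$ be a random vector with zero mean, identity covariance and $\|\xi\|\le M$. Write $\A_\Delta U(z)=\E\,U(z-\Delta\xi)-U(z)$. For $b$ small, there are a smooth function $U$ and a function $0<\Gamma\le1/b$ on $\R^s$ such that
\begin{description}
\item[a)] $|U|\le C$, and $\|\nabla U(z')\|\le C\Gamma(z)$ whenever $\|z'-z\|\le Mb$;
\item[b)] $\A_\Delta U(z)+C\|z\|^2\ge c\big(\lambda_s+\Delta^2\Gamma(z)^2\big)$ for all $z\in\R^s$ and $\Delta\in[a,b]$.
\end{description}
The constants depend only on $M$.
\end{lemma}

\begin{proof}
Note that $M\ge1$. Take $R=\sqrt b$ if $s=1$, and $R=M_0\sqrt{a+b^2}$ if $s=3$, where $M_0\ge2M$ is fixed below. Put $\eps=(a^2/R)^{1/3}$. For $b$ small,
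\[
Mb\le R/2,\qquad a\le\eps\le R,\qquad \eps^2=\frac{a^2}{\eps R}\ge c\lambda_s .
\]
Let $\chi$ be a smooth function equal to one on $\{\|z\|\le3\}$ and to zero on $\{\|z\|\ge4\}$.

We first find a bounded function $U_0$ with $\|\nabla U_0\|\le C\Gamma$ and
\begin{equation}\label{U0}
\A_\Delta U_0(z)+C\|z\|^2\ge c\Delta^2\Gamma(z)^2 .
\end{equation}
If $s=1$, take $U_0(z)=\chi(z/R)z^2/R^2$ and $\Gamma=1/R$. For $|z|\le2R$ we have $\A_\Delta U_0=\Delta^2/R^2$. For $|z|>2R$ we have $|\A_\Delta U_0|\le C\Delta^2/R^2$ and $\Delta^2/R^2\le b\le z^2$. This gives \eqref{U0}.

If $s=3$, let $t=(1+\|z\|^2/R^2)^{1/2}$, and take $U_0=-1/(1+t)$ and $\Gamma=1/(Rt^2)$. Differentiation gives
\begin{equation}\label{newton}
\|\nabla U_0\|\le\Gamma,\qquad
\tr\nabla^2U_0=\frac{1+2t}{R^2t^3(1+t)^2}\ge\frac34\Gamma^2,\qquad
\|\nabla^3U_0\|\le\frac{C}{R}\Gamma^2 .
\end{equation}
Over a distance $Mb$, the value of $t$ changes by at most $1/2$, so $\Gamma$ changes by at most a factor four. Taylor's formula and $\Delta/R\le1/M_0$ now give $\A_\Delta U_0\ge(3/8-C/M_0)\Delta^2\Gamma^2$. This proves \eqref{U0} for a large $M_0$.

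Next, for either value of $s$, let
\[
U_1(z)=\chi(z/R)\,\frac{\sqrt{\eps^2+\|z\|^2}}{R}.
\]
Since $\Gamma\ge c/R$ on $\{\|z\|\le5R\}$, we have $|U_1|\le C$ and $\|\nabla U_1\|\le C\Gamma$. If $\|z\|\le2R$, the step stays in the ball of radius $3R$, on which $U_1$ is convex. The function $\Delta\mapsto\A_\Delta U_1(z)$ is then convex on $[0,b]$, with zero value and zero slope at the origin. Hence $\A_\Delta U_1(z)\ge\A_aU_1(z)\ge0$. If moreover $\|z\|\le\eps$, a step with size $a$ stays in the ball of radius $(1+M)\eps$. Along this step $\nabla^2U_1\succeq c(\eps R)^{-1}I$, so $\A_aU_1(z)\ge ca^2/(\eps R)=c\eps^2$.

If $2R<\|z\|\le5R$, then $\|\nabla^2U_1\|\le C/R^2$ along the step. If $\|z\|>5R$, then $\A_\Delta U_1(z)=0$. In all cases
\[
\A_\Delta U_1(z)+\|z\|^2\ge c\eps^2-C\Delta^2\Gamma(z)^2 .
\]
Together with \eqref{U0}, this proves the lemma for $U=U_0+c_1U_1$ with a small constant $c_1>0$.
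\end{proof}

We can now bound the noise floor of every rule.

\begin{theorem}\label{th.lower}
Suppose that Assumptions~\ref{A1} and \ref{A2} hold and that $b$ is small.
\begin{description}
\item[a)] If $\rho\ge1$, then $\Phi(a,b)\ge c\,a\,(a/b)^{1/3}$.
\item[b)] If $\rho\ge3$, then $\Phi(a,b)\ge c\,a\,(1+\theta)^{-1/3}$.
\end{description}
\end{theorem}

\begin{proof}
Let $s=1$ in case a) and $s=3$ in case b), and fix $R_0$ as in Lemma~\ref{lem.lower}. Take $u^*\in\C$ and translate it to the origin. Choose $B\in\R^{s\times p}$ with $B\Sigma B^T=I$, and let $M$ bound all the norms $\|BG_i(u)\|$ for $\|u\|\le R_0$. Apply Lemma~\ref{lem.test} to $\xi=B\zeta_i$ with $i$ uniform, and set $W(u)=U(Bu)$.

Let $\|u\|\le R_0$ and $z=Bu$. The points $z-\Delta BG_i(u)$ and $z-\Delta B\zeta_i$ lie within $Mb$ of $z$ and within $C\Delta\|u\|$ of each other. Hence
\begin{align*}
\LL_\Delta W(u)&\ge\A_\Delta U(z)-C\Delta\Gamma(z)\|u\|\\
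&\ge c\lambda_s+c\Delta^2\Gamma(z)^2-C\Delta\Gamma(z)\|u\|-C\|u\|^2
\ \ge\ c\lambda_s-C\|\nabla F(u)\|^2 ,
\end{align*}
where the last step uses Young's inequality and Assumption~\ref{A2}. For a small constant $c_2>0$, the function $V_*=c_2W$ therefore satisfies \eqref{subsol} with $\lambda=cc_2\lambda_s$ and $\Lambda=Cc_2/b$. Since $\C$ is finite, the constants can be taken the same for all $u^*$. Lemma~\ref{lem.lower} applies once $c_2$ and $b$ are small enough.
\end{proof}

The remaining results concern strongly convex problems.

\begin{assumption}\label{A3}
The function $F$ is strongly convex with modulus $\mu_F>0$.
\end{assumption}

This implies Assumption~\ref{A2}, and from now on we place the minimizer at $u^*=0$. Expanding the square and using $\|G_i(u)\|\le C(1+\|u\|)$, we obtain a constant $C_0>0$ such that, for $b$ small,
\begin{equation}\label{SC}
\LL_\Delta\|u\|^2\le-\mu_F\Delta\|u\|^2+C_0\Delta^2,\qquad 0<\Delta\le b .
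\end{equation}

The next theorem gives explicit constants as $\theta\to0$. This limit includes the case $\alpha\to0$ with fixed $\delta_\ell$ and $\delta_u$.

\begin{theorem}\label{th.constant}
Suppose that Assumptions~\ref{A1} and \ref{A3} hold and that $F$ is twice differentiable at its minimizer, with Hessian $H$. Let
\[
T=\tr(H\Sigma),\qquad \omega=\lambda_{\max}(H\Sigma),\qquad
J=1+\big\lfloor\log_2\big(\|H\|\,\|H^{-1}\|\big)\big\rfloor .
\]
As $\theta\to0$, the rule $\Delta_k=a$ attains $\frac a2\,(T+o(1))$, and
\[
\Phi(a,b)\ge\frac a2\,\big(T-2J\omega-o(1)\big).
\]
\end{theorem}

\begin{proof}
Fix $\eps>0$ and consider first the constant rule. The increment of $\|u\|^2$ has second moment at most $Ca^2(\|u\|^2+\|u\|^4)+Ca^4$. With \eqref{SC} and Young's inequality, this gives $\LL_a\|u\|^4\le-\mu_Fa\|u\|^4+Ca^3$. Hence $\limsup_k\E\|u_k\|^2\le Ca$ and $\limsup_k\E\|u_k\|^4\le Ca^2$. Since $\nabla F(u)=Hu+o(\|u\|)$ and $\nabla F$ is Lipschitz,
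\[
\LL_a\big(\tfrac12u^THu\big)\le-a\big(\|\nabla F(u)\|^2-\eps\|u\|^2-C_\eps\|u\|^4\big)+\frac{a^2}2\big(T+C\|u\|+C\|u\|^2\big).
\]
Averaging along the run shows that the rule attains $aT/2+C\eps a+C_\eps a^{3/2}$. This proves the first claim.

In the proof of the lower bound, constants may depend on $\eps$. The intervals $(h_j/2,h_j]$, with $h_j=2^{1-j}\|H\|$ and $1\le j\le J$, cover the spectrum of $H$. Write accordingly $H=\sum_jH_j$, and set $T_j=\tr(H_j\Sigma)-2\omega-\eps$. For an index $j$ with $T_j>0$, define
\[
\sigma=\frac{2h_j\,u^TH_ju}{aT_j},\qquad v=\frac{2\|H_ju\|^2}{aT_j}.
\]
There is $\bar\sigma\in[1,2)$ such that $v\le\sigma\le\bar\sigma v$. Define $\psi$ by $\sigma\psi(\sigma)=\int_0^\sigma\chi_0$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $[0,\bar\sigma]$ and vanishes on $[2,\infty)$. Then
\[
\psi=1\ \text{on }[0,\bar\sigma],\qquad 0<\psi\le\min\{1,2/\sigma\},\qquad \sigma\psi'\ge-\psi .
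\]
We claim that
\begin{equation}\label{scalar}
v+\psi(\sigma)\,w(w-v)\ge1\qquad\text{for all }w\ge1 .
\end{equation}
If $v\le2$, then $w(w-v)\ge1-v$. This gives \eqref{scalar}, because $\psi=1$ when $v\le1$ and $\psi\le1$ when $v>1$. If $v>2$, then $w(w-v)\ge-v^2/4$ and $\psi\le2/v$, so the left side is at least $v/2$.

Let $V_j(u)=\frac{T_j}{4h_j}\int_0^\sigma\psi$. Since $0\le u^TH_j\Sigma H_ju\le\omega\,u^TH_ju$, we have
\[
\nabla V_j=\frac\psi aH_ju,\qquad
\tr(\Sigma\nabla^2V_j)=\frac1a\Big(\psi\tr(H_j\Sigma)+2\sigma\psi'\,\frac{u^TH_j\Sigma H_ju}{u^TH_ju}\Big)\ge\frac\psi a(T_j+\eps),
\]
where the term with $\psi'$ is absent for $\sigma\le\bar\sigma$. For $\sigma\ge2$, the function $V_j$ is affine in $\log\sigma$. It follows that $\|\nabla^lV_j\|\le C(\psi/a)^{l/2}$ for $l=1,2,3$, and that $\psi$ is comparable to $1/(1+\sigma)$.

For $\|u\|\le R_0\le1$, a step has length at most $C\Delta\le C\sqrt{a\theta}$, so $\psi$ changes along it by a bounded factor. Put $w=\Delta/a$ and expand $V_j$ to second order. The Taylor remainder is at most $C\sqrt\theta\,aw^2\psi$. Replacing $\frac1r\sum_iG_iG_i^T$ by $\Sigma$ causes an error of at most $CR_0\,aw^2\psi$. Replacing $\nabla F(u)$ by $Hu$ causes an error of at most $o(1)(\|u\|^2+aw^2\psi)$ as $R_0\to0$. For $R_0$ and $\theta$ small, we conclude that
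\[
\LL_\Delta V_j\ge-w\psi\|H_ju\|^2+\frac a2w^2\psi T_j-\eps\|\nabla F(u)\|^2
\ge\frac a2T_j-\|H_ju\|^2-\eps\|\nabla F(u)\|^2,
\]
where the second inequality is \eqref{scalar}.

For small $R_0$ we also have $\sum_j\|H_ju\|^2=\|Hu\|^2\le(1+\eps)\|\nabla F(u)\|^2$. Sum the functions $V_j$ with $T_j>0$ and divide by $1+(J+1)\eps$. The result satisfies \eqref{subsol} with
\[
\lambda=\frac a2\cdot\frac{T-J(2\omega+\eps)}{1+(J+1)\eps},\qquad \Lambda=\frac C{\sqrt a}.
\]
Since $b\Lambda=C\sqrt\theta\to0$, Lemma~\ref{lem.lower} applies. Letting $\eps\to0$ ends the proof.
\end{proof}

When $T>0$, the ratio $T/\omega$ is an effective rank of the noise. In the limit $\theta\to0$, no rule lowers the floor of the constant step-size by more than the fraction $2J\omega/T$, however large $\delta_u/\delta_\ell$ is.

We turn to large $\theta$. Our rules work in blocks: at a point $u$ they select a finite list of step-sizes in $[a,b]$, use them, and start again from the point $\hat u$ that has been reached. Most blocks consist of one step.

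\begin{lemma}\label{lem.upper}
Let Assumptions~\ref{A1} and \ref{A3} hold. Suppose that $V\ge0$, $\lambda\ge0$, and that the block started at any point $u$ satisfies
\[
\E\Big[V(\hat u)-V(u)+c\sum\|u_k\|^2\Big]\le\lambda,
\]
where the sum is over the points from which the steps of the block are taken. Then the rule attains $C\lambda$.
\end{lemma}

\begin{proof}
The first $K$ blocks contain the first $K$ iterations. Summing over them gives $c\sum_{k<K}\E\|u_k\|^2\le V(u_0)+K\lambda$. For feasible iterates, $\|d(x_k)\|=\|\nabla F(u_k)\|\le C\|u_k\|$.
\end{proof}

The finite-sum structure enters through the next lemma. The rule bets on the order of the next $r$ mini-batches, and a winning bet nearly cancels the error in the directions of the noise. We write $u=X+Y$, where $X$ is the orthogonal projection of $u$ onto the span of $\zeta_1,\dots,\zeta_r$.

\begin{lemma}\label{lem.sweep}
Let Assumptions~\ref{A1} and \ref{A3} hold. There are constants $\beta\in(0,1/2)$ and $M_1,M_2\ge1$ with the following property, for $b$ small and any $\eps>0$. If $2M_1\|u\|\le b$ and $\|X\|>M_2\eps$, then there is a block of $r$ step-sizes in $[\eps,b]$ whose iterates have norm at most $Cb$ and whose endpoint satisfies
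\[
\|\hat Y-Y\|\le Cb^2,\qquad
\E\big(\eps^2+\|\hat X\|^2\big)^\beta\le(1-c)\big(\eps^2+\|X\|^2\big)^\beta .
\]
\end{lemma}

\begin{proof}
Let $\Sigma^+$ be the pseudoinverse of $\Sigma$, let $M_1=1+\max_j\|\Sigma^+\zeta_j\|$, and take the step-sizes
\[
t_j=\frac1r\zeta_j^T\Sigma^+X+M_1\|X\|,\qquad j=1,\dots,r .
\]
Then $\eps\le\|X\|\le t_j\le2M_1\|X\|\le b$. Since the $\zeta_j$ sum to zero, we also have $\sum_jt_j\zeta_j=X$.

Each step has length at most $C\|X\|$, so the iterates have norm at most $Cb$, and $G_i=\zeta_i+O(b)$ at all of them. If $i_1,\dots,i_r$ are the indices drawn, then
\[
\hat u=u-\sum_{j=1}^rt_j\zeta_{i_j}+O(b\|X\|).
\]
This gives the bound on $\hat Y$, and $\|\hat X\|^2\le C_1\|X\|^2$ for some $C_1\ge1$. With probability $q=r^{-r}$ we have $i_j=j$ for all $j$, and then $\|\hat X\|\le Cb\|X\|$.

Choose $\tau\in(0,1)$ with $q\log\tau+(1-q)\log C_1<0$. Differentiating at $\beta=0$ shows that $q\tau^\beta+(1-q)C_1^\beta<1$ for some $\beta\in(0,1/2)$. Let $M_2=\sqrt{2/\tau}$. The ratio $(\eps^2+\|\hat X\|^2)/(\eps^2+\|X\|^2)$ never exceeds $C_1$, and with probability at least $q$ it is at most $\tau/2+Cb^2\le\tau$. The claim follows.
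\end{proof}

\begin{theorem}\label{th.upper}
Suppose that Assumptions~\ref{A1} and \ref{A3} hold. There is $\gamma>0$, depending on the problem and the partition, such that for $b$ small some rule attains $Ca(1+\theta)^{-\gamma}$.
\end{theorem}

\begin{proof}
By \eqref{SC} and Lemma~\ref{lem.upper} with $V=\|u\|^2/a$, the constant rule attains $Ca$. We may thus assume that $\theta$ exceeds any given constant, which also makes $a\le1/\theta$ small. Replacing $b$ by $\min\{b,a^{2/5}\}$ restricts the rule and replaces $\theta$ by $\min\{\theta,a^{-1/5}\}\ge\theta^{1/5}$. It is therefore enough to attain $C\eps^2$ when
\[
b\le a^{2/5},\qquad \eps^2=a\theta^{-\beta/4},
\]
with $\beta$ from Lemma~\ref{lem.sweep}. The theorem then holds with $\gamma=\beta/20$. Note that $a\le\eps\le\sqrt a$ and $a^2/b\le a/\theta\le\eps^2$.

Let $M_3=\max\{1,2C_0/\mu_F\}$ and $Q=\eps^2+\|X\|^2$, and define
\begin{align*}
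V_1(u)&=\frac{\|u\|^2}b+\log\Big(1+\frac{\|u\|^2}a\Big)+M_3+1,\\
V_2(u)&=\frac{\|u\|^2}b+\frac{\|Y\|^2}a+\theta^{-\beta/2}\Big(\frac Qa\Big)^\beta .
\end{align*}
Put $V=\min\{V_1,V_2\}$ and $\Omega=\{V_2\le V_1\}$. For large $\theta$,
\begin{equation}\label{Omega}
\{\|u\|^2\le M_3a\}\subset\Omega\subset\{\|u\|^2\le a\theta^{3/4}\}.
\end{equation}
Indeed, on the first set the last two terms of $V_2$ sum to at most $M_3+1$. If instead $\tau=\|u\|^2/a>\theta^{3/4}$, then one of $\|Y\|^2/a$ and $Q/a$ is at least $\tau/2$, and $\theta^{-\beta/2}\ge\tau^{-2\beta/3}$. The same two terms then sum to at least $\tau^{\beta/3}/2>\log(1+\tau)+M_3+1$. By \eqref{Omega}, we have $\|u\|\le b\theta^{-1/8}\le b/(2M_1)$ on $\Omega$.

The increment of $V$ is at most that of $V_2$ when $u\in\Omega$, and at most that of $V_1$ otherwise. We define the rule in three cases.

\smallskip\noindent
\emph{Case 1: $u\notin\Omega$.} Take $\Delta=\min\{b,\|u\|^2/M_3\}$, which is at least $a$ by \eqref{Omega}. Inequality \eqref{SC} gives $\LL_\Delta\|u\|^2\le-\frac12\mu_F\Delta\|u\|^2$. By concavity of the logarithm,
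\[
\LL_\Delta V_1\le-\frac{\mu_F}2\Delta\|u\|^2\Big(\frac1b+\frac1{a+\|u\|^2}\Big)\le-c\|u\|^2 .
\]

\noindent
\emph{Case 2: $u\in\Omega$ and $\|X\|\le M_2\eps$.} Take $\Delta=a$. The first term of $V_2$ has mean increment at most $C_0a^2/b\le C\eps^2$. The component of $G_i(u)$ orthogonal to all the $\zeta_j$ has norm at most $C\|u\|$, and $Y^T\nabla F(u)\ge\mu_F\|u\|^2-C\eps\|u\|$. The second term thus has mean increment at most $-\mu_F\|u\|^2+C\eps\|u\|$.

Finally, $\LL_aQ\le Ca(\eps\|u\|+a)$. The third term is concave in $Q$, and its derivative lies between $0$ and $\theta^{-\beta/2}a^{-\beta}\eps^{2\beta-2}\le\eps^2/a^2$. Its mean increment is therefore at most $C\eps\|u\|+C\eps^2$. Altogether, $\LL_aV_2\le-\frac12\mu_F\|u\|^2+C\eps^2$.

\smallskip\noindent
\emph{Case 3: $u\in\Omega$ and $\|X\|>M_2\eps$.} Use the block of Lemma~\ref{lem.sweep}. The first two terms of $V_2$ increase by at most $Cb+Cb^3/a\le Ca^{1/5}$, and $\sum\|u_k\|^2\le Cb^2\le Ca^{1/5}$. The third term decreases in expectation by at least
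\[
c\,\theta^{-\beta/2}(\eps^2/a)^\beta\ge c\,\theta^{-1/2}\ge c\,a^{1/10}.
\]
Since $a$ is small, $\E[V_2(\hat u)-V_2(u)+\sum\|u_k\|^2]\le0$.

\smallskip
Lemma~\ref{lem.upper} now applies to $V$ with $\lambda=C\eps^2$.
\end{proof}

Theorems~\ref{th.lower} and \ref{th.upper} together locate the threshold.

\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{A1} and \ref{A3} hold and that $\rho\ge3$. For $b$ small,
\[
c\,(1+\theta)^{-1/3}\le\frac{\Phi(a,b)}a\le C\,(1+\theta)^{-\gamma}.
\]
In particular, along any sequence of such intervals $[a,b]$, we have $\Phi(a,b)/a\to0$ if and only if $\alpha\delta_u^2/\delta_\ell\to\infty$.
\end{corollary}

\begin{remark}\label{rem.gauss}
Theorem~\ref{th.upper} fails for Gaussian noise. Consider $u_{k+1}=(1-\Delta_k)u_k-\Delta_k\xi_k$ in $\R^3$, with independent standard Gaussian vectors $\xi_k$ and any rule with $a\le\Delta_k\le1/2$. Take $U_0$ as in \eqref{newton} with $R=\sqrt a$, and let $Q=a+\|u\|^2+\Delta^2$. The heat equation and Jensen's inequality give
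\[
\A_\Delta U_0(u)\ge\frac{3a}8\int_0^{\Delta^2}(a+\|u\|^2+3\tau)^{-2}\,d\tau\ge\frac{ca\Delta^2}{Q^2}.
\]
In $\R^3$ one has $\E\|z-\Delta\xi\|^{-2}\le C/(\|z\|^2+\Delta^2)$. Hence $\E\|\nabla U_0(z-\Delta\xi)\|\le C\sqrt a/Q$ for $z$ between $(1-\Delta)u$ and $u$. By Young's inequality, the mean increment of $U_0$ is at least $ca\Delta^2/Q^2-C\|u\|^2$. Since $\Delta/Q\ge1/3$ when $\|u\|^2\le a$, it is at least $ca-C\|u\|^2$ for every $u$. As $U_0$ is bounded, the long-run average of $\E\|u_k\|^2$ is at least $ca$, whatever the value of $\theta$.
\end{remark}

\section{Related Work}\label{Sec.related}

The closest work is \cite{KMY}, which supplies the method and an upper bound common to all rules. For unconstrained problems, step-sizes confined to a band are analyzed by Wang and Yuan \cite{WY} and by Wang and Johansson \cite{WJ}. These papers give convergence guarantees for step-sizes in the band. We are not aware of earlier bounds on the best floor achievable by an arbitrary rule in the band on a fixed finite-sum problem.

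Drori and Shamir \cite{DS} prove lower bounds for stochastic gradient methods with a broad class of adaptive step-sizes. In their adaptive results the objective is built from the rule, and its dimension grows with the number of iterations. Exact worst-case results for smooth convex problems have recently been obtained by Grimmer and Shen \cite{GS}. Theorem~\ref{th.lower} has the opposite order of quantifiers: it holds on each problem satisfying its assumptions, for all rules, including rules designed for that problem. The value $aT/2$ for a constant step-size in Theorem~\ref{th.constant} is classical \cite{Pflug,Yaida}, and we included a proof only to cover our assumptions. The new part of that theorem is the lower bound.

Li, Tai and E \cite{LTE} treat the learning rate as a control in a diffusion model, with no positive lower bound on the step-size. Remark~\ref{rem.gauss} shows that a Gaussian model of the noise can miss the gain in Theorem~\ref{th.upper}.

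Several ideas in our proofs come from probability. Lemmas~\ref{lem.lower} and \ref{lem.upper} are drift arguments of the standard kind \cite{MT}. Keeping a martingale near a target by moving slowly close to it and quickly elsewhere is studied by McNamara \cite{McN} and by Gurel-Gurevich, Peres and Zeitouni \cite{GPZ}, who consider the probability of being at or near the target in one dimension. The function in \eqref{newton} is a smoothed Newtonian potential, so the rank condition reflects the transience of random walks in three dimensions. The quantity ``trace minus twice the largest eigenvalue'' in Theorem~\ref{th.constant} is familiar from Bock's work on shrinkage estimators \cite{Bock}.

Finally, Peres, Popov and Sousi \cite{PPS} obtain recurrent walks in dimension three and higher by switching among several step distributions so as to favor the largest coordinate. Lemma~\ref{lem.noise} below borrows this idea. In our setting only one distribution is available, and the coordinate has to be selected through the scalar step-size.

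\section{Test Problems}\label{Sec.examples}

We now show that Theorem~\ref{th.lower} cannot be improved in its exponents or in its rank condition. Given $\zeta_1,\dots,\zeta_r\in\R^p$ with zero sum and any $A$ with $n-m=p$, take $\hat b=0$, $N=r$, mini-batches of size one, and
\begin{equation}\label{quad}
f_i(x)=\tfrac12\|x\|^2+\zeta_i^TZ^Tx .
\end{equation}
Then $F(u)=\frac12\|u\|^2$, and a step maps $u$ to $(1-\Delta)u-\Delta\zeta_i$. These problems satisfy Assumptions~\ref{A1}--\ref{A3}. With feasible iterates they also satisfy the assumptions of \cite{KMY}.

\subsection{The exponent $1/3$}

The next lemma constructs noise for which the step-size effectively selects the coordinate that moves.

\begin{lemma}\label{lem.noise}
Let $p\ge1$ and $\beta\in(0,1)$. There are a norm $\phi\ge\|\cdot\|$ on $\R^p$, smooth away from the origin, vectors $\zeta_1,\dots,\zeta_r$ that span $\R^p$ and sum to zero, and $c>0$ such that each $u\ne0$ admits $t\in[c\|u\|,\|u\|]$ with
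\[
\frac1r\sum_{i=1}^r\phi(u-t\zeta_i)^\beta\le(1-c)\,\phi(u)^\beta .
\]
\end{lemma}

\begin{proof}
In this proof $u_l$ denotes a coordinate of $u$, and $\mathbf e_l$ a coordinate vector. Let $\sigma=(1-\beta)/(24p^2)$ and
\[
\phi(u)=\sum_{l=1}^p\sqrt{u_l^2+\sigma^2\|u\|^2}.
\]
By homogeneity we may assume $\|u\|=1$, so that $1\le\phi(u)\le2p$. Choose $j$ with $|u_j|\ge p^{-1/2}$.

The partial derivatives of the summands with respect to $u_j$ have the same sign, and the $j$-th has modulus at least $1/\sqrt2$. The second derivative is at most $\sigma$ for $l\ne j$ and at most $2p^{3/2}\sigma^2$ for $l=j$. Hence $(\partial_j\phi)^2\ge1/2$ and $\partial_j^2\phi\le3p\sigma$, which gives
\[
\partial_j^2(\phi^\beta)=\beta\phi^{\beta-2}\big(\phi\,\partial_j^2\phi-(1-\beta)(\partial_j\phi)^2\big)\le-\tfrac14\beta(1-\beta)(2p)^{\beta-2}.
\]
Define
\[
D_l(h)=\tfrac12\phi(u+h\mathbf e_l)^\beta+\tfrac12\phi(u-h\mathbf e_l)^\beta-\phi(u)^\beta .
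\]
The second derivatives of $\phi^\beta$ are uniformly continuous near the unit sphere. So there are $\tau\in(0,1/2)$ and $c_1>0$, depending only on $p$ and $\beta$, such that $D_j(\tau)\le-c_1$. Moreover, $D_l(h)\le C_1\min\{h^2,h\}$ for all $l$ and $h>0$, with $C_1=C_1(p,\beta)$. This follows from Taylor's formula for $h\le1/2$ and from the growth of $\phi^\beta$ for $h>1/2$.

Fix an integer $P\ge\max\{2,2pC_1/c_1\}$. For $l=1,\dots,p$, let the list $\zeta_1,\dots,\zeta_r$ contain each of the two vectors $\pm P^{2l}\mathbf e_l$ exactly $P^{3(p-l)}$ times. With $t=\tau P^{-2j}$,
\[
\frac1r\sum_{i=1}^r\phi(u-t\zeta_i)^\beta-\phi(u)^\beta
=\frac{2P^{3(p-j)}}r\sum_{l=1}^pP^{3(j-l)}D_l\big(\tau P^{2(l-j)}\big).
\]
The term $l=j$ of the last sum is at most $-c_1$. Every other term is at most $C_1/P$, by the bound $C_1h^2$ for $l<j$ and the bound $C_1h$ for $l>j$. The right side is thus at most $-c_1/r$, and the claim follows.
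\end{proof}

\begin{theorem}\label{th.sharp}
For every $p\ge1$ and $\gamma\in(0,1/3)$, there is a problem \eqref{quad} with $\rho=p$ on which, for $b$ small, some rule attains $Ca(1+\theta)^{-\gamma}$.
\end{theorem}

\begin{proof}
Choose $\beta\in(0,1)$ with $\gamma=\beta/(4-\beta)$ and apply Lemma~\ref{lem.noise}. As before, we may assume that $\theta$ is large. The function $\phi^2$ is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. Hence, for some $C_2>0$,
\begin{equation}\label{SCphi}
\LL_\Delta\phi^2\le-\Delta\phi^2+C_2\Delta^2 .
\end{equation}
Put $\eps^2=a\theta^{-\gamma}$. Then $\eps\ge a$, $a^2/b\le\eps^2$ and $\eps^{4-\beta}=a^2b^{-\beta}$. Define
\[
W=\Big(\frac{\eps^2+\phi^2}{b^2}\Big)^{\beta/2},\qquad V=\log(1+W)+\frac{\phi^2}b .
\]
The function $V$ is concave and increasing in $\phi^2$. Let $M$ be a large constant, fixed in Case 2. For large $\theta$ we have $M\eps\le b$.

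\smallskip\noindent
\emph{Case 1: $\phi(u)>b$.} Take $\Delta=\min\{b,\phi^2/(2C_2)\}$, which is at least $a$ when $\theta\ge2C_2$. The derivative of $V$ with respect to $\phi^2$ is at least $\beta/(8\phi^2)+1/b$, and \eqref{SCphi} gives $\LL_\Delta\phi^2\le-\Delta\phi^2/2$. Thus $\LL_\Delta V\le-c\phi^2$.

\smallskip\noindent
\emph{Case 2: $M\eps<\phi(u)\le b$.} Take $\Delta=t/(1+t)$, with $t$ from Lemma~\ref{lem.noise}. For large $M$ we have $a\le\Delta\le\phi\le b$. The next point is $(1-\Delta)(u-t\zeta_i)$. By subadditivity of the power $\beta/2$, the mean of the next value of $W$ is at most $b^{-\beta}(\eps^\beta+(1-c)\phi^\beta)$. For large $M$ this is at most $(1-c/2)W$. Since $\phi^2/b^2\le W\le2$, Jensen's inequality and \eqref{SCphi} give, for $b$ small,
\[
\LL_\Delta V\le-c\,\frac{\phi^2}{b^2}+C_2\frac{\phi^2}b\le-\phi^2 .
\]

\noindent
\emph{Case 3: $\phi(u)\le M\eps$.} Take $\Delta=a$. By concavity and \eqref{SCphi},
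\[
\LL_aV\le C_2a^2\big(\eps^{\beta-2}b^{-\beta}+b^{-1}\big)\le2C_2\eps^2 .
\]

In all cases $\LL_\Delta V+c\|u\|^2\le C\eps^2$, and Lemma~\ref{lem.upper} applies.
\end{proof}

Consequently, for no $p\ge3$ can the exponent $1/3$ in Theorem~\ref{th.lower}b) be replaced by a smaller number.

\subsection{Noise of rank one and two}

\begin{theorem}\label{th.lowrank}
Consider problem \eqref{quad} in which the $\zeta_i$ are the $2^p$ points of $\{-1,1\}^p$.
\begin{description}
\item[a)] If $p=1$ and $0<a\le b\le1/4$, some rule attains $Ca(a/b)^{1/3}$.
\item[b)] If $p=2$ and $\kappa\ge e^4$, then $\limsup_{a\to0}\Phi(a,\kappa a)/a\le C(\log\kappa)^{-1/2}$, with $C$ independent of $\kappa$.
\end{description}
\end{theorem}

\begin{proof}
a) Let $R=\sqrt b$ and $\eps=(a^2/R)^{1/3}\in[a,R]$. Take $\Delta=a$ if $|u|\le4\eps$, and $\Delta=\min\{b,|u|/4\}$ otherwise. Let $W$ be the even function with $W(0)=0$ and $W'(u)=\min\{u/\eps,1\}e^{-u/R}$ for $u\ge0$. Set
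\[
V=\frac{u^2}b+\frac{4e^4}RW .
\]
We have $\LL_\Delta u^2\le-\Delta u^2+\Delta^2$, and the first-order term $-\Delta uW'(u)$ of $\LL_\Delta W$ is nonpositive.

If $|u|\le4\eps$, the bound $W''\le1/\eps$, valid almost everywhere, gives $\LL_aV\le a^2/b+Ca^2/(\eps R)\le C\eps^2$. If $|u|>4\eps$, the step has length at most $|u|/2$, and $W''\le-e^{-2|u|/R}/R$ along it. Hence
\[
\LL_\Delta V\le-\frac{\Delta u^2}b+\frac{\Delta^2}b\big(1-2e^{4-2|u|/R}\big).
\]
For $|u|\le2R$ this is at most $-\Delta^2/b\le-u^2/4$. For $|u|>2R$ we have $\Delta=b$, and it is at most $-u^2+b\le-u^2/4$. Lemma~\ref{lem.upper} applies with $\lambda=C\eps^2=Ca(a/b)^{1/3}$.

\smallskip\noindent
b) Let $Q(\tau)=1/\log(e\kappa/\tau)$ for $0<\tau\le\kappa$ and $Q(\tau)=\tau/\kappa$ for $\tau\ge\kappa$. This function is continuously differentiable, $Q'\le Q^2/\tau$, and $\tau/Q(\tau)$ is nondecreasing. Put $\tau_0=(\log\kappa)^{-1/2}$ and $q(\tau)=\chi_1(\tau/\tau_0)Q(\tau)$, where $\chi_1\ge0$ is a fixed smooth function that vanishes on $[0,1/2]$ and equals one on $[1,\infty)$.

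Write $y=u/\sqrt a$ and $\tau=\|y\|^2$. Take $\Delta=aw$, with $w=1$ for $\tau\le\tau_0$ and $w=\tau/(2Q(\tau))$ otherwise. Then $1\le w\le\kappa$. Let $V=\int_0^\tau q(t)\,dt/t$. As a function of $y$, it is twice continuously differentiable and quadratic outside a ball, so its Hessian is bounded and uniformly continuous. Moreover, $y^T\nabla_yV=2q$ and $\tr\nabla_y^2V=4q'$. A step adds $-awy-\sqrt a\,w\zeta_i$ to $y$. For fixed $\kappa$, Taylor's formula therefore gives
\[
\LL_\Delta V=a\big(2w^2q'-2wq\big)+o(a)(1+\tau)\qquad\text{as }a\to0,
\]
uniformly in $y$. For $\tau>\tau_0$ we have $2w^2q'-2wq\le\tau/2-\tau=-\tau/2$. For $\tau\le\tau_0$ this expression is at most $2q'\le C/(\tau_0\log\kappa)=C\tau_0$. Thus $\LL_\Delta V+\|u\|^2/4\le Ca\tau_0$ for small $a$, and Lemma~\ref{lem.upper} concludes the proof.
\end{proof}

Part a) matches Theorem~\ref{th.lower}a). In part b), we may let $\kappa\to\infty$ while $a$ decreases so fast that $\theta=\kappa^2a\to0$ and $\Phi/a\to0$. Hence Theorem~\ref{th.lower}b) fails for $\rho=2$, even under \eqref{restriction}. This example has $T=2$ and $J=\omega=1$, so the factor $2$ in the term $2J\omega$ of Theorem~\ref{th.constant} cannot be reduced either.

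\section{Conclusions}\label{Sec.con}

We have bounded the noise floor that any step-size rule can reach in \name, for a fixed partition and a small upper step-size. On strongly convex problems with noise of rank at least three, the smallest constant step-size is optimal up to a constant factor exactly as long as $\alpha\delta_u^2/\delta_\ell$ stays bounded. Beyond this range the floor can be lowered by a power of that quantity, and $1/3$ is the supremum of the possible powers in each null-space dimension $p\ge3$. We have not determined the exact power for an individual problem, nor the exact order for noise of rank two. The results concern long-run averages and do not limit the benefit of adaptive step-sizes in the transient phase.

\begin{thebibliography}{99}

\bibitem{KMY} N. Krklec Jerinki\'c, B. Morini, M. Yousefi, A projected stochastic gradient method for finite-sum problems with linear equality constraints, arXiv:2605.16263 (2026).

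\bibitem{WY} X. Wang, Y. Yuan, On the convergence of stochastic gradient descent with bandwidth-based step size, arXiv:2102.09031 (2021).

\bibitem{WJ} X. Wang, M. Johansson, Bandwidth-based step-sizes for non-convex stochastic optimization, arXiv:2106.02888 (2021).

\bibitem{DS} Y. Drori, O. Shamir, The complexity of finding stationary points with stochastic gradient descent, arXiv:1910.01845 (2019).

\bibitem{GS} B. Grimmer, Q. Shen, Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization, arXiv:2610.42048 (2026).

\bibitem{Pflug} G. Ch. Pflug, Stochastic minimization with constant step-size: asymptotic laws, SIAM J. Control Optim. 24 (1986), 655--666.

\bibitem{Yaida} S. Yaida, Fluctuation-dissipation relations for stochastic gradient descent, arXiv:1810.00004 (2018).

\bibitem{LTE} Q. Li, C. Tai, W. E, Stochastic modified equations and adaptive stochastic gradient algorithms, arXiv:1511.06251 (2015).

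\bibitem{MT} S. P. Meyn, R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer (1993).

\bibitem{McN} J. M. McNamara, A regularity condition on the transition probability measure of a diffusion process, Stochastics 15 (1985), 161--182.

\bibitem{GPZ} O. Gurel-Gurevich, Y. Peres, O. Zeitouni, Localization for controlled random walks and martingales, arXiv:1309.4512 (2013).

\bibitem{Bock} M. E. Bock, Minimax estimators of the mean of a multivariate normal distribution, Ann. Statist. 3 (1975), 209--218.

\bibitem{PPS} Y. Peres, S. Popov, P. Sousi, On recurrence and transience of self-interacting random walks, Bull. Braz. Math. Soc. 44 (2013), 841--867.

\end{thebibliography}

\end{document}
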